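# On the density of convolutional minimizers: what a single filter can and cannot achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional filter followed by max-pooling is a minimizer scheme whose order on $k$-mers is linear in their one-hot encoding. This connection has been studied for random weights. It leaves open how good a minimizer one can get when the weights are chosen, as they are in training.

We answer this question asymptotically, over any fixed alphabet, for filters in which no single weight is too large. As the window length $w$ grows, $w$ times the best achievable density tends to $2$ if $k\ll w$, to $\ln 4$ if $w\ll k\ll w\sqrt{\ln w}$, and to $1$ if $k\gg w\sqrt{\ln w}$. A single filter can therefore be an asymptotically optimal minimizer. However, it needs $k$-mers longer by a factor of $\sqrt{\ln w}$ than a general minimizer does. We also give an explicit filter with density $1/w+O(1/k)$ for every fixed $w$.

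## 1 Introduction

Minimizers [2,3] subsample a sequence by keeping the best of every $w$ consecutive $k$-mers under a fixed order. The fraction of positions kept, called the *density*, governs the cost of the algorithms built on them. A random order has density about $2/w$, and no order can go below $1/w$. That lower bound is asymptotically attainable [4], and the mod-minimizer attains it whenever $k/w\to\infty$ [5]. See [10] for a recent account.

Yu [1] observed that a convolutional filter with max-pooling is itself a minimizer. He studied filters with random Gaussian weights and found experimentally that their density drops on tandem repeats. He identified behavior after training as the main question beyond his theory, and suggested that the connection could lead to better minimizers. Multilayer networks have been trained to lower density [7], but a single filter is much more constrained. On DNA it has $4k$ weights with which to choose among $(4^k)!$ orders.

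Here we determine what those weights can achieve. We consider *spread* filters, whose individual weights are smaller than the standard deviation of the output by a fixed power of $\ln w$. Gaussian initialization gives a spread filter once $k$ is polylogarithmic in $w$. Our Main Theorem 4 states that the least density of a spread filter is $(D+o(1))/w$, where

$$
D=\begin{cases}
2 & \text{if } k\ll w,\\
\ln 4=1.386\ldots & \text{if } w\ll k\ll w\sqrt{\ln w},\\
1 & \text{if } k\gg w\sqrt{\ln w}.
\end{cases}
$$

Theorem 1 gives the three constructions. The first is the Gaussian filter of [1], and the second adds a faint sinusoid to it. The third exchanges the roles of filter and sequence in Yu's experiment: the *weights* form a tandem repeat of period $w$. Sums over residue classes and sinusoidal sums have appeared before, in rotational minimizers [4] and in decycling-set minimizers [8,9]. There they test membership in a preferred set of $k$-mers, whereas here one linear score must define the whole order.

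Most of our work goes into the lower bound $\ln4$ (Theorems 2 and 3). It cannot follow from bounds for general minimizers such as [6], because the mod-minimizer violates it. The proof compares two quantities. The maximum of the filter's output must grow by a definite amount when the window doubles, and each new record can contribute only a limited amount to that growth. Hence there must be many records, and every record is a sampled position.

## 2 Building blocks

### 2.1 Minimizers

Fix an alphabet $\Sigma$ of size $\sigma\ge2$, and let $(X_t)_{t\in\mathbb Z}$ be independent uniform letters. Give the $k$-mer starting at $i$ a score $H_i$. In every window of $w$ consecutive positions, select the leftmost maximum. The density is the probability that adjacent windows select different positions:

$$
d=\Pr\Big(H_0\ge\max_{1\le j\le w}H_j\Big)+\Pr\Big(H_w>\max_{0\le j<w}H_j\Big). \tag{1}
$$

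We call $wd$ the *density factor*. Kille et al. [6] proved that every minimizer satisfies

$$
d\ge\frac{\lceil (w+k)/w\rceil}{w+k}\ge \frac1w, \tag{2}
$$

and that $k$ may be replaced here by the least $k'\ge k$ with $k'\equiv1\pmod w$.

### 2.2 Convolutional filters

A *filter* is an array of real weights $g(t,c)$, for $0\le t<k$ and $c\in\Sigma$. Its scores are

$$
H_i=\sum_{t=0}^{k-1}g(t,X_{i+t}).
$$

Adding a constant to a row $g(t,\cdot)$, or multiplying $g$ by a positive number, does not change the selection. We may thus normalize any nonconstant score so that every row sums to zero and $\operatorname{Var}H_0=1$.

**Definition 1.** A filter is *spread* if, after normalization, $|g(t,c)|\le(\ln w)^{-20}$ for all $t,c$.

We have not optimized the exponent. For comparison, a typical weight at initialization has size $k^{-1/2}$.

Throughout, $\lambda=\sqrt{2\ln w}$. The letters $C,c$ denote positive constants that may change from line to line.

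For a centered stationary sequence $V$, write

$$
F_V(n)=\mathbb E\max_{1\le j\le n}V_j,\qquad O_n^V=V_0-\max_{1\le j\le n}V_j .
$$

Stationarity gives

$$
F_V(n+1)-F_V(n)=\mathbb E\,(O_n^V)_+ . \tag{3}
$$

The right side decreases with $n$. So $F_V$ is concave, and $\mathbb E(O_n^V)_+\le F_V(n+1)/n$.

### 2.3 Gaussian inequalities

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $V$ be a centered Gaussian vector with variances at most one. A *convex event* is an event of positive probability of the form $\{V\in\mathcal K\}$ with $\mathcal K$ convex. We use five known facts.

- **(G1)** For unit variances, $\Pr(V_j\ge t_j\ \forall j)$ is nondecreasing in the correlations (Slepian [15]).
- **(G2)** If $S(y)=\Pr(V_0-V_j>y\ \forall j\ne0)$, then $\Phi^{-1}\circ S$ is concave, and hence so is $\ln S$ (Ehrhard [16]).
- **(G3)** Let $M=\max_j(V_j+b_j)$, over any set of indices and with constants $b_j$. Conditionally on a convex event, $\mathbb Ee^{t(M-\mathbb EM)}\le e^{t^2/2}$ for all real $t$ (by Caffarelli's contraction theorem [17]). In particular $M$ has variance at most one. Conditioning further on an event of relative probability $q$ moves its mean by at most $\sqrt{2\ln(1/q)}$.
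- **(G4)** For a convex event $\mathcal Z$, we have $\mathbb E\big[\max_j(V_j-\mathbb E[V_j\mid\mathcal Z])\mid\mathcal Z\big]\le\mathbb E\max_jV_j$ (Hargé [18]).
- **(G5)** For unit variances, $\Pr(|\max_jV_j-y|\le t)\le4t(1+\mathbb E\max_jV_j)$ for all $y$ and $t>0$ [19, Theorem 3].

## 3 Proofs

### 3.1 Three filters

Our filters have random weights. Given the sequence, their scores are Gaussian and almost independent, so we first compute the chance of winning a window in that situation.

**Lemma 1.** Let $n\in\{w-1,w\}$. Let $(V_0,\dots,V_n)$ be a centered Gaussian vector whose covariance matrix is entrywise within $\delta=o(\lambda^{-2})$ of the identity. Let $|b_j|\le b_*$, and let $\mathcal E$ be the event that $V_0+b_0/\lambda\ge V_j+b_j/\lambda$ for all $j$. As $w\to\infty$:

1. For fixed $b_*$, uniformly in $b$, $\Pr(\mathcal E)=(1+o(1))\,e^{b_0}/\sum_{j=1}^ne^{b_j}$.
2. For every $b_*$, $\Pr(\mathcal E)\le Ce^{Cb_*}/w$.
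3. Suppose $b=0$, and let $V'$ be centered and jointly Gaussian with $V$. If its correlations with all $V_0-V_j$ are at most $o(1/\lambda)$, then $\Pr(\mathcal E,\,V'\ge0)\le(1+o(1))/(2w)$.

*Proof.* The differences $V_0-V_j$ have variances $2+O(\delta)$ and correlations $\frac12+O(\delta)$. By (G1), $\Pr(\mathcal E)$ lies between two probabilities of the form

$$
\Pr\big((1+\delta')Z_0-Z_j\ge(1+O(\delta))(b_j-b_0)/\lambda\ \ \forall j\ge1\big), \tag{4}
$$

where $\delta'=\pm C\delta$ and the $Z_j$ are independent standard normals.

Choose $u$ with $\Phi(-u)=1/w$, and write $Z_0=u+y/\lambda$. For bounded $y$, the density of $y$ is $(1+o(1))e^{-y}/w$. The conditional probability in (4) is

$$
\exp\Big(-e^{-y}w^{-1}\sum_{j\ge1}e^{b_j-b_0}\Big)+o(1).
$$

For $y\ge0$ the density is at most $Ce^{-y/2}/w$. For $y<0$ and $Z_0\ge0$ it is at most $Ce^{|y|}/w$, while the conditional probability is at most $\exp(-ce^{|y|/3})$. The range $Z_0<0$ contributes $O(e^{-cw})$. Dominated convergence gives part 1.

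Shifting a standard normal coordinate by $h\ge0$ raises a probability $p$ to at most $\Phi(\Phi^{-1}(p)+h)$. For $p\sim1/w$ this is at most $pe^{2\lambda h}$. Taking $h=3b_*/\lambda$ in (4) gives part 2.

For part 3, include $V'$ in the application of (G1). Compare it with $\delta''Z_0+\sqrt{1-\delta''^2}\,Z'$, where $Z'$ is another independent normal and $\delta''=o(1/\lambda)$. For bounded $y$, this variable is nonnegative with conditional probability $\frac12+o(1)$. ∎

**Theorem 1.** Let $w\to\infty$ and $k\ge(\ln w)^{50}$.

1. A filter with independent standard Gaussian weights is spread with probability $1-o(1)$, and its expected density factor is $2+o(1)$.
2. If $k/w\to\infty$, some spread filter has density factor at most $\ln4+o(1)$.
3. If $k/(w\lambda)\to\infty$, some spread filter has density factor $1+o(1)$.

*Proof.* Let $e(c)$, for $c\in\Sigma$, be the unit vertices of a regular simplex centered at the origin of $\mathbb R^{\sigma-1}$. Let $\gamma_0,\gamma_1,\dots$ be independent standard Gaussian vectors in that space.

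Each filter below has $\operatorname{Var}H_0\to1$ in probability, and is spread with probability $1-o(1)$ by the Gaussian tail bound. It therefore suffices to bound its expected density.

For $i\neq j$, the terms $\langle e(X_{i+t}),e(X_{j+t})\rangle$ are bounded martingale differences in $t$. By Azuma's inequality, for any given $\ell$, with probability at least $1-w^{-2}$,

$$
\Big|\frac1\ell\sum_{t=0}^{\ell-1}\langle e(X_{i+t}),e(X_{j+t})\rangle\Big|\le C\sqrt{\frac{\ln w}{\ell}}\qquad\text{for all }0\le i<j\le w^2. \tag{5}
$$

The exceptional event contributes only $o(1/w)$ to (1).

*Part 1.* After centering and scaling, the filter is $g_0(t,c)=\langle\gamma_t,e(c)\rangle/\sqrt k$. Given $X$, its scores have variance one, and their covariances are the averages in (5) with $\ell=k$. Apply Lemma 1 to both terms of (1).

*Part 2.* Fix $\kappa>0$ and $0<\eta<1/2$, and let $\chi:\Sigma\to\mathbb R$ have mean zero and variance one. Take

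$$
g(t,c)=g_0(t,c)+\frac\kappa\lambda\sqrt{\frac2k}\cos\Big(\frac{2\pi t}{(1-\eta)w}\Big)\chi(c).
$$

The added term contributes $b_j/\lambda$ to $H_j$. With $\zeta=\exp(2\pi\mathrm i/((1-\eta)w))$,

$$
b_j=\kappa\operatorname{Re}(\zeta^{-j}P_j),\qquad P_j=\sqrt{2/k}\sum_{t=j}^{j+k-1}\zeta^t\chi(X_t).
$$

Since $k/w\to\infty$, the variable $P_0$ converges in law to a rotation-invariant complex Gaussian. By the maximal form of Hoeffding's inequality, $\max_{0\le j\le w}|P_j-P_0|\to0$ in probability, and $\max_{0\le j\le w}|P_j|$ has uniformly sub-Gaussian tails.

Apply Lemma 1 conditionally on $X$, using its second part for uniform integrability. The expected density factor tends to

$$
2\,\mathbb E\frac{\nu(0)}{\int_0^1\nu(t)\,dt},\qquad \nu(t)\propto\exp\Big(\kappa R\cos\Big(\frac{2\pi t}{1-\eta}+\vartheta\Big)\Big).
$$

Here $R>0$ is a Rayleigh variable and $\vartheta$ is an independent uniform phase. Normalize $\nu$ to have mass one per period. Averaging over $\vartheta$ gives

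$$
\frac{2}{1-\eta}\,\mathbb E\int_{\text{period}}\frac{\nu(t)\,dt}{1+\int_t^{t+\eta}\nu}.
$$

As $\kappa\to\infty$, the mass in each period concentrates at one point. The integral, which is at most one, then tends to $\int_0^1dv/(1+v)=\ln2$. Let $\kappa\to\infty$ and $\eta\to0$ sufficiently slowly with $w$.

*Part 3.* Let $N=\lfloor\min(k/w,\ln w)\rfloor$, so that $N/\lambda\to\infty$. For $0\le a<N$ and $0\le b<w$, set

$$
g(aw+b,c)=\phi_a\frac{\langle\gamma_b,e(c)\rangle}{\sqrt w},\qquad \phi_a=\sqrt{\frac2{N+1}}\sin\frac{\pi(a+1)}{N+1}.
$$

All other weights are zero. We have $\sum\phi_a^2=1$ and $\sum\phi_a\phi_{a+1}=\cos\frac\pi{N+1}$.

Use (5) with $\ell=w$. Given $X$, and up to entrywise errors of $w^{-1/3}$, the covariance matrix of $H_0,\dots,H_w$ is the identity, except that $\operatorname{Cov}(H_0,H_w)=\cos\frac\pi{N+1}$. Thus $H_0-H_w$ has standard deviation of order $1/N$, and covariance $O(1/N^2)$ with $H_0-H_j$ for $0<j<w$. The resulting correlations are $O(1/N)=o(1/\lambda)$.

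By the third part of Lemma 1, the first term of (1) is at most $(1+o(1))/(2w)$. The same argument bounds the second term. ∎

The integral giving $\ln2$ in part 2 is a continuous analogue of the cyclic sums studied by Sadov [11], where the same constant appears.

### 3.2 Growth of Gaussian maxima

For the lower bound we begin with Gaussian scores. The following lemma bounds the fluctuations of a maximum from below. Its entropy argument is modeled on the satisfiability coding lemma [12] and on its use for influences in [13].

Define

$$
\Gamma(z)=\frac{\Phi(z)\ln(1/\Phi(z))}{\varphi(z)},\qquad \Gamma_*(a)=\inf_{z\le a}\Gamma(z).
$$

The function $\Gamma$ is positive and continuous. It tends to infinity as $z\to-\infty$, and $\Gamma(z)\sim1/z$ as $z\to\infty$. Hence $\Gamma_*(a)\sim1/a$ as $a\to\infty$.

**Lemma 2.** Let $\xi$ be a nondegenerate Gaussian vector with standard normal coordinates and correlations $R_{ij}\ge0$. For constants $b_i$, let $M=\max_i(b_i+\xi_i)$ be attained at $I$, and let $U$ be its distribution function. Then for every $a$,

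$$
\int U(y)(1-U(y))\,dy\ \ge\ \Gamma_*(a)\big(\ln2-\Pr(\xi_I>a)\big).
$$

*Proof.* Fix $y$ and put $z_i=y-b_i$. Let $f_i=\partial_{z_i}\Pr(\xi\le z)$, which is the density at $y$ of $M$ on the event $I=i$. We claim that

$$
U(y)\ln\frac1{U(y)}\ge\sum_if_i\,\Gamma(z_i). \tag{6}
$$

Let $W_s$ be a Brownian motion with covariance $R$ and $W_1=\xi$. Put $u(v,t)=\Pr(\sqrt t\,\xi\le v)$ and $u_i=\partial u/\partial v_i$. The martingale $u(z-W_s,1-s)$ starts at $U(y)$ and ends in $\{0,1\}$. Itô's formula for $u\ln u$ gives

$$
U(y)\ln\frac1{U(y)}=\frac12\sum_i\mathbb E\int_0^1\Big(u_i\sum_j\frac{R_{ij}u_j}{u}\Big)(z-W_s,1-s)\,ds .
$$

By Gaussian integration by parts,

$$
\sum_j\frac{R_{ij}u_j}{u}(v,t)=-\frac{\mathbb E[\xi_i\mid\sqrt t\,\xi\le v]}{\sqrt t}\ \ge\ -\frac{\mathbb E[\xi_i\mid\sqrt t\,\xi_i\le v_i]}{\sqrt t}=:\ell(v_i,t).
$$

The inequality holds because $R_{ij}\ge0$, so the conditional probability of the other constraints is nonincreasing in $\xi_i$.

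Since $W_s-sW_1$ is independent of $W_1$,

$$
\mathbb E\big[u_i(z-W_s,1-s)\,\ell(z_i-W_s^i,1-s)\big]=f_i\,\mathbb E\big[\ell(z_i-W_s^i,1-s)\mid W_1^i=z_i\big].
$$

The $i$th term is therefore at least $f_i$ times a universal function of $z_i$. In dimension one every step is an equality, which identifies that function as $\Gamma$. This proves (6).

Multiply (6) by $\psi(U(y))$, where $\psi(v)=(1-v)/\ln(1/v)\in[0,1]$, and integrate over $y$. We obtain

$$
\int U(1-U)\ge\mathbb E\big[\Gamma(\xi_I)\,\psi(U(M))\big].
$$

The lemma follows because $U(M)$ is uniform and $\int_0^1\psi=\ln2$. ∎

For the rest of this subsection, $G=G^{(w)}$ is a centered stationary Gaussian sequence of unit variance whose correlations vanish at lags $k$ and above. We assume

$$
m:=1+k/w=o(\lambda).
$$

Its spectral density $f$, taken relative to the uniform probability measure on the circle, is a nonzero trigonometric polynomial. So all its finite-dimensional laws are nondegenerate. We write $M_A=\max_{i\in A}G_i$. Fix $0<\eta<1$, and put

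$$
w'=\lceil(2+\eta)w\rceil,\qquad F=F_G(w)\le\lambda,\qquad \Delta=F_G(w')-F_G(w).
$$

**Lemma 3.** $\Delta\ge1/(64\,m(1+F))$.

*Proof.* The maxima of adjacent blocks of length $w$ have expected absolute difference $2(F_G(2w)-F)\le2\Delta$. Those of blocks $\lceil m\rceil$ steps apart therefore have expected absolute difference at most $4m\Delta$. But these two maxima are independent, so (G5) bounds the same quantity below by $1/(16(1+F))$. ∎

The next theorem removes the factor $m$ and gives the sharp constant, provided that near-maxima are not too numerous.

**Theorem 2.** Suppose that, for all $s\ge0$,

$$
\Pr(O_{3w}^G\ge-s)\le e^{s/\Delta}/w. \tag{7}
$$

Then $\liminf_{w\to\infty}\lambda^2\Delta/F\ge\ln2$.

*Proof.* Suppose instead that $\lambda^2\Delta/F\le\alpha$ along a subsequence, where $0<\alpha<\ln2$. Then $\Delta\le1/\lambda$, and Lemma 3 gives $F\to\infty$. Consider the two blocks $A=[1,w]$ and $B=(w'-w,w']$. They satisfy

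$$
\mathbb E|M_A-M_B|=2(\mathbb E M_{A\cup B}-F)\le2\Delta. \tag{8}
$$

We will contradict (8) by splitting off a small independent component of $G$. Resampling such a component is a familiar device in extreme value theory; see, for example, [14]. We choose it so that, on the positions able to win, its correlations are essentially nonnegative within a block and zero between blocks. Lemma 2 will then apply.

**Step 1: near-maxima.** Let $I$ be the location of $M_A$. Define the convex events

$$
\mathcal Z_i(s)=\{G_i\ge G_j-s\text{ whenever }|j-i|\le3w\}.
$$

Let $\Lambda=[1-3w,6w]$. Concavity of $F_G$ gives $\mathbb E(M_\Lambda-M_A)\le8\Delta$. Markov's inequality and (7) yield

$$
\Pr(\mathcal Z_I(s)\text{ fails})\le\frac{8\Delta}s,\qquad 1-\frac{8\Delta}s\le w\Pr(\mathcal Z_0(s))\le e^{s/\Delta}. \tag{9}
$$

Similarly, the set $\mathcal N(s)=\{i\in A:G_i\ge M_A-s\}$ satisfies

$$
\Pr(|\mathcal N(s)|>n)\le8\Delta/s'+e^{(s+s')/\Delta}/n\qquad\text{for all }s'>0. \tag{10}
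$$

Thus $|\mathcal N(C\Delta)|$ is bounded in probability for each fixed $C$.

**Step 2: the mean profile around a maximum.** Let $\mathcal Z=\mathcal Z_0(16\Delta)$ and $\mu(j)=\mathbb E[G_j\mid\mathcal Z]$. For $0<|l|\le3w$, define

$$
\tau_l=\frac{\partial}{\partial s_l}\ln\Pr\big(G_j-G_0\le s_j\text{ for }0<|j|\le3w\big),
$$

evaluated where all $s_j=16\Delta$. Then $\tau_l\ge0$, and $\tau_l=\tau_{-l}$ by reflection symmetry.

The sum of the $\tau_l$ is the derivative at $16\Delta$ of the concave function $\ln\Pr(\mathcal Z_0(s))$. Comparing with $s=12\Delta$ in (9) gives $\sum_l\tau_l\le5/\Delta$.

Put $L_i=\sum_l\tau_l(G_i-G_{i+l})$. Gaussian integration by parts gives $\mu(j)=\operatorname{Cov}(G_j,L_0)$. So $\mu$ has Fourier transform $f\omega$, where

$$
\omega(\vartheta)=\sum_l\tau_l(1-\cos l\vartheta)\in[0,10/\Delta].
$$

By linearity, $\mathbb E[L_0\mid\mathcal Z]=\operatorname{Var}L_0$. Since $\Pr(\mathcal Z)\ge1/(2w)$, (G3) implies

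$$
\operatorname{Var}L_0\le2\ln(2w). \tag{11}
$$

Chebyshev's inequality gives $\Pr(M_A\ge F-2)\ge3/4$. Together with (9), this gives $w\Pr(\mathcal Z,\,G_0\ge F-2)\ge1/4$, and hence $\Pr(G_0\ge F-2\mid\mathcal Z)\ge e^{-16}/4$. By (G3),

$$
\mu(0)\ge F-C. \tag{12}
$$

It follows that $\rho=\mu/\mu(0)$ is a correlation function. It vanishes at lags $k+3w$ and above, and its spectral density is $f_\rho=f\omega/\mu(0)$.

We claim that, with probability $1-o(1)$,

$$
\mu(j-I)\ge G_j-F-\sqrt F\qquad\text{for all }j\in A\cup B. \tag{13}
$$

Fix $r\ge16$. The event $\mathcal Z$ has relative probability at least $e^{-r}/2$ in $\mathcal Z_0(r\Delta)$. By (G3), the means of any $G_j$ under these two events differ by at most $\sqrt{2r+2}$. Now (G4) gives

$$
\mathbb E\Big[\max_{|j|\le3w}(G_j-\mu(j))\ \Big|\ \mathcal Z_0(r\Delta)\Big]\le F+8\Delta+\sqrt{2r+2}.
$$

By (G3), this maximum exceeds $F+\sqrt F$ with conditional probability $o(1)$. Summing over the translates $i\in A$ and using (9), we find that (13) fails with probability at most $8/r+e^ro(1)$. Since $r$ is arbitrary, the claim follows.

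**Step 3: splitting the process.** Fix a large constant $K$ and let $\varepsilon=K^2\Delta^2$. Let $Y,\xi,\xi'$ be independent centered stationary Gaussian sequences. Both $\xi$ and $\xi'$ have covariance $\varepsilon\rho$, and $Y$ has spectral density $f_Y=f-\varepsilon f_\rho$. For large $w$ we have $f_Y\ge f/2$, because $\varepsilon\omega/\mu(0)\le10K^2\Delta/\mu(0)\to0$.

Realize $G$ as $Y+\xi$, and let $G'=Y+\xi'$. Comparing covariances shows that

$$
\xi_i=\varepsilon L_i/\mu(0)+\xi_i^\perp,
$$

where $\xi^\perp$ is independent of $G$ and has variances at most $\varepsilon$. By (11), (12) and the usual bounds on a maximum of $w$ Gaussians,

$$
\max_{i\in A}\frac{\varepsilon L_i}{\mu(0)}\le(1+o(1))\frac{\varepsilon\lambda^2}F\le(\alpha+o(1))K\sqrt\varepsilon. \tag{14}
$$

This holds both in expectation and with probability $1-o(1)$. In particular, $\mathbb E\xi_I\le K^2\Delta$ for large $w$.

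Let $I'$ and $J'$ maximize $G'$ on $A$ and $B$, respectively. As $\xi$ is independent of $G'$, we have $\mathbb EG_{I'}=F-\mathbb E\xi'_{I'}$, and likewise for $J'$. Hence

$$
\mathbb E(M_A-G_{I'})\le K^2\Delta,\qquad\mathbb E(M_B-G_{J'})\le K^2\Delta. \tag{15}
$$

So $G_{I'}-F$ and $G_{J'}-F$ are bounded in probability. From (12) and (13) we conclude that

$$
\text{the negative parts of }\rho(I'-I)\text{ and }\rho(J'-I)\text{ tend to zero in probability.} \tag{16}
$$

**Step 4: the two blocks decouple.** We next show that

$$
\rho(J'-I)\to0\quad\text{in probability.} \tag{17}
$$

This is the step that determines the threshold $k\asymp w\lambda$.

Consider the odd function $u(j)=j\rho(j)/w$, whose Fourier transform has modulus $|f_\rho'|/w$. By the Fejér–Riesz theorem, $f_\rho=|P|^2$ for a trigonometric polynomial $P$ of degree at most $k+3w\le3mw$. Hence

$$
\int (f_\rho')^2/f_\rho\le4\int|P'|^2\le36m^2w^2 .
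$$

It follows that

$$
v^2:=\int\frac{|\hat u|^2}{f_Y}\le\frac2{w^2}\int\frac{(f_\rho')^2}{f_\rho}\,\frac{\omega}{\mu(0)}\le\frac{Cm^2}{\Delta F}.
$$

By the spectral representation, there are variables $T_i$ in the closed linear span of $Y$, of variance $v^2$, such that

$$
\operatorname{Cov}(T_i,G_j)=\operatorname{Cov}(T_i,G'_j)=u(j-i).
$$

Since $\Delta\le F/\lambda^2$, we have $v\Delta\le Cm/\lambda\to0$.

The function $u$ is odd and $\mathcal Z_0(s)$ is symmetric under reflection, so $\mathbb E[T_0\mid\mathcal Z_0(s)]=0$. By (G3) and (9),

$$
\Pr(|T_I|>tv)\le8\Delta/s+2e^{s/\Delta-t^2/2}.
$$

Taking $s=t^2\Delta/4$ and integrating over $t$ gives $\mathbb E|T_I|\le Cv$.

Let $Q=M_A-G'_{J'}$. Given $Y$, the variables $M_B$ and $G'_{J'}$ are independent copies with variance at most $\varepsilon$. With (8), this gives $\mathbb E|Q|\le(2K+2)\Delta$.

Fix $r>0$. Choose a smooth function $\psi$ with $|\psi|\le2r\Delta$, $0\le\psi'\le1$, and $\psi'=1$ on $[-r\Delta,r\Delta]$. For $i\in A$, let $\pi_i=e^{\beta G_i}/\sum_{l\in A}e^{\beta G_l}$. Gaussian integration by parts gives

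$$
\begin{aligned}
\sum_i\mathbb E[T_i\pi_i\psi(Q)]={}&\beta\,\mathbb E\Big[\psi(Q)\sum_{i,l}u(l-i)\,\pi_i(\mathbf 1_{i=l}-\pi_l)\Big]\\
&+\mathbb E\Big[\psi'(Q)\sum_i\pi_i\big(u(I-i)-u(J'-i)\big)\Big].
\end{aligned}
$$

The first term on the right vanishes because $u$ is odd. Letting $\beta\to\infty$, we get

$$
\big|\mathbb E[\psi'(Q)\,u(J'-I)]\big|=\big|\mathbb E[T_I\psi(Q)]\big|\le Cr\,v\Delta\to0.
$$

Also $|u(J'-I)|\le3$ and $\Pr(|Q|>r\Delta)\le(2K+2)/r$. As $r$ is arbitrary, $\mathbb Eu(J'-I)\to0$. Since $\eta\le(J'-I)/w\le3$, this and (16) prove (17).

**Step 5: finitely many candidates.** Fix a small $\delta>0$, and let $\delta_1=\delta^2/K^2$. For $q>0$, define

$$
\mathcal C_A=\{i\in A:\Pr(I=i\mid Y)\ge q\},
$$

and define $\mathcal C_B$ in the same way. Each set has at most $1/q$ elements.

Given $(Y,\xi)$, the position $I'$ has law $\Pr(I=\cdot\mid Y)$. Therefore, for any $r$ and $n$,

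$$
\Pr(I\notin\mathcal C_A)=\Pr(I'\notin\mathcal C_A)\le\Pr(I'\notin\mathcal N(r\Delta))+\Pr(|\mathcal N(r\Delta)|>n)+qn.
$$

By (10) and (15), we can choose $r$, then $n$, then $q$, all independent of $w$, so that this is at most $\delta_1^2$.

Given $Y$, each pair in $\mathcal C_A\times\mathcal C_A$ equals $(I,I')$ with probability at least $q^2$. The same holds for $\mathcal C_A\times\mathcal C_B$ and $(I,J')$. So (16) and (17) extend to all such pairs, and statements about $A$ alone hold for $B$ by translation.

Consequently there are positive numbers $e_w\to0$ such that, with probability at least $1-2\delta_1-o(1)$, the sequence $Y$ is *good* in the following sense:

- In each block, the maximizer misses the candidate set with conditional probability at most $\delta_1$.
- We have $\rho(i-j)\ge-e_w$ for candidates in the same block.
- We have $|\rho(i-j)|\le e_w$ for candidates in different blocks.

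Fix a good $Y$, and consider the correlation matrix of $\xi$ on the candidates. Set the entries between blocks to zero. Add $e_w$ to every entry within a block and another $e_w$ to the diagonal, and divide by $1+2e_w$. The result is a nonsingular correlation matrix with nonnegative entries.

The dimension is bounded and matrix square roots are continuous. We can thus couple a centered Gaussian vector $\tilde\xi$ having this matrix to $\xi$ so that, on the candidates,

$$
\mathbb E\big[\,\|\sqrt\varepsilon\,\tilde\xi-\xi\|_\infty\mid Y\big]=o(\Delta),
$$

uniformly over good $Y$.

Let $\tilde M_A=\max_{i\in\mathcal C_A}(Y_i+\sqrt\varepsilon\,\tilde\xi_i)$, attained at $\tilde I$, and define $\tilde M_B$ likewise. Given $Y$, the difference $M_A-M_{\mathcal C_A}$ has variance at most $4\varepsilon$ and is nonzero with probability at most $\delta_1$. By Cauchy–Schwarz, its mean is at most $3\sqrt{\delta_1\varepsilon}=3\delta\Delta$. So (8) gives

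$$
\mathbb E\big[|\tilde M_A-\tilde M_B|;\ Y\text{ good}\big]\le2(1+3\delta+o(1))\Delta. \tag{18}
$$

**Step 6: the contradiction.** Given a good $Y$, the variables $\tilde M_A$ and $\tilde M_B$ are independent. If $U_A,U_B$ are their conditional distribution functions, then

$$
\mathbb E\big[|\tilde M_A-\tilde M_B|\mid Y\big]=\int(U_A+U_B-2U_AU_B)\ge\int U_A(1-U_A)+\int U_B(1-U_B). \tag{19}
$$

By (10) and the independence of $\xi^\perp$ from $G$, there is a number $t$, depending only on $\delta$, such that

$$
\Pr\big(\xi_i^\perp>t\sqrt\varepsilon\text{ for some }i\in\mathcal N(\Delta)\big)\le\delta .
$$

If $I\in\mathcal C_A$ and the coupling error is at most $\Delta/2$, then $\tilde I\in\mathcal N(\Delta)$. With $a=\alpha K+t+1$, (14) now gives

$$
\Pr(Y\text{ good},\ \tilde\xi_{\tilde I}>a)\le\delta+\delta_1+o(1).
$$

The same holds in $B$. Apply Lemma 2, scaled by $\sqrt\varepsilon=K\Delta$, to both integrals in (19). Average over good $Y$, compare with (18), and let $w\to\infty$. This yields

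$$
1+3\delta\ \ge\ K\,\Gamma_*(\alpha K+t+1)\,(\ln2-4\delta).
$$

Letting $K\to\infty$ and then $\delta\to0$ gives $\alpha\ge\ln2$, a contradiction. ∎

### 3.3 Returning to categorical sequences

Let $g$ be a normalized spread filter, with $k=o(w\lambda)$. Using independent standard normals $Z_{t,c}$, set

$$
G_i=\sigma^{-1/2}\sum_{t,c}g(t,c)Z_{i+t,c}.
$$

This sequence has the same covariances as the scores $H$.

The probabilities in (1) have order $1/w$, so we need a Gaussian approximation with error $o(1/w)$. We use Lindeberg's method with a smoothed maximum, as in [20]. Keeping the interpolation stationary gains the required factor $1/w$.

**Lemma 4.** Let $x=\lambda^{-3}$. For large $w$, all $w\le n\le3w$ and all $y\ge x$,

$$
\Pr(O_n^H>y+x)\le\Pr(O_n^G>y)+\lambda^{-10}/w.
$$

The same holds with $G$ and $H$ exchanged. Moreover, $|F_H(n)-F_G(n)|\le x$.

*Proof.* Let $\beta=4\ln(3w)/x=O(\lambda^5)$. The function $\operatorname{smax}(v)=\beta^{-1}\ln\sum_{j=1}^ne^{\beta v_j}$ exceeds the maximum by at most $x/4$.

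Choose a smooth $\psi$ that increases from $0$ to $1$ on $[y,y+x/2]$, with $j$th derivative $O(x^{-j})$ for $j\le3$. Then $\Psi(v)=\psi(v_0-\operatorname{smax}(v))$ satisfies

$$
\mathbf 1\{O_n^v>y+x\}\le\Psi(v)\le\mathbf 1\{O_n^v>y\}.
$$

Write $\pi_j=\partial_j\operatorname{smax}$; these are nonnegative and sum to one. Differentiating three times in a direction $\zeta$ gives

$$
|\partial_\zeta^3\Psi(v)|\le C\beta^3\,\mathbf 1\{O_n^v\ge x\}\Big(|\zeta_0|^3+\sum_j\pi_j(v)|\zeta_j|^3\Big). \tag{20}
$$

Each site $t$ of the sequence contributes a centered vector $\zeta^t$ to the scores, with the same covariance in both models. Let $V^q$ use the Gaussian contribution independently at each site with probability $q$, and the categorical one otherwise. This sequence is stationary and uniformly sub-Gaussian. So (3) gives

$$
\Pr(O_n^{V^q}\ge x/2)\le C\lambda/(wx).
$$

Put $a_t=\max_c|g(t,c)|$, with $a_t=0$ outside the filter. Then $\sum a_t^2\le\sigma$ and $\sum a_t^3\le C\lambda^{-40}$. Outside an event of probability $O(w^2e^{-c\lambda^4})$, both versions of every relevant site satisfy $|\zeta_j^t|\le\lambda^2a_{t-j}$. The exceptional event contributes less than any power of $1/w$ below. Off that event, replacing or shrinking one site's contribution changes each $\pi_j$ by a bounded factor, and changes $O_n$ by less than $x/2$.

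The derivative of $\mathbb E\Psi(V^q)$ in $q$ is the sum over sites of the expected effect of replacing that site. Expand each effect around the vector with the site removed. Terms of order at most two cancel. By (20), the remainders sum to at most

$$
C\beta^3\lambda^6\Big(\sum_ta_t^3\Big)\Pr(O_n^{V^q}\ge x/2)\le C\lambda^{-15}/w .
$$

Integrating over $q$ proves the probability bounds.

The same argument with $\operatorname{smax}$ in place of $\Psi$ has error $O(\beta^2\lambda^{-34})=o(x)$. This proves the last claim. ∎

**Theorem 3.** If $w\to\infty$ and $k=o(w\sqrt{\ln w})$, every spread filter has density factor at least $\ln4-o(1)$.

*Proof.* Reversing a spread filter gives a spread filter. By (1), it therefore suffices to show that $p=\Pr(O_w^H>0)$ is at least $(\ln2-o(1))/w$.

Suppose that $p\le\alpha_0/w$ along a sequence of filters, with $0<\alpha_0<\ln2$. Choose $\eta\in(0,1)$ so that $\alpha=(1+\eta)\alpha_0<\ln2$, and define $w',F,\Delta$ as before. Lemma 3 gives $x=o(\Delta)$.

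By (3) and Lemma 4,

$$
\sum_{n=w}^{w'-1}\int_0^\infty\Pr(O_n^H>y)\,dy\ge\Delta-2x .
$$

The range $y\le3x$ contributes $O(x)$ in total, since each probability is at most $p$. The range $y\ge\lambda^2$ is negligible by Hoeffding's inequality. Apply Lemma 4 in between. We find some $n\in[w,3w]$ for which $S(y)=\Pr(O_n^G>y)$ satisfies

$$
\int_{2x}^\infty S(y)\,dy\ge\frac{(1-o(1))\Delta}{(1+\eta)w},\qquad S(2x)\le\frac{\alpha_0+o(1)}w. \tag{21}
$$

The second inequality is Lemma 4 in the other direction.

Let $h=-(\ln S)'(2x)$. By (G2), $S(y)\le S(2x)e^{-h(y-2x)}$ for every real $y$. Integrating and using (21) gives

$$
h\Delta\le\alpha+o(1). \tag{22}
$$

The same tangent bound at $y=-s$ now gives $S(-s)\le e^{s/\Delta}/w$ for large $w$ and all $s\ge0$. So hypothesis (7) holds.

Next write $S(2x)=\Phi(-z)$, where $z\ge(1-o(1))\lambda$ by (21). The variable $O_n^G$ has mean $-F_G(n)$ and variance at most $4$, so $S(-F_G(n)-3)\ge1/2$. Concavity of $\Phi^{-1}\circ S$ gives

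$$
h\ \ge\ \frac{\varphi(z)}{\Phi(-z)}\cdot\frac z{F_G(n)+4}\ \ge\ \frac{z^2}{F_G(n)+4}. \tag{23}
$$

By (22) and (23), $\Delta=O(1/\lambda)$. Lemma 3 then shows that $F\to\infty$. Also $F_G(n)\le F+2\Delta$ by concavity. Using (22) and (23) once more,

$$
\lambda^2\Delta/F\le\alpha+o(1).
$$

This contradicts Theorem 2. ∎

We can now assemble the main result.

**Theorem 4 (Main Theorem).** Fix an alphabet of size at least two, and let $D(w,k)$ be the least density factor of a spread filter. As $w\to\infty$, with $k\ge(\ln w)^{50}$,

$$
D(w,k)\longrightarrow
\begin{cases}
2 & \text{if } k/w\to0,\\
\ln4 & \text{if } k/w\to\infty\text{ and }k/(w\sqrt{\ln w})\to0,\\
1 & \text{if } k/(w\sqrt{\ln w})\to\infty.
\end{cases}
$$

*Proof.* The upper bounds are Theorem 1. The first and third lower bounds follow from (2), and the second is Theorem 3. ∎

## 4 An explicit filter for fixed windows

Asymptotic optimality is often studied with $w$ fixed and $k\to\infty$ [4,5]. In that setting, the refinement of (2) shows that every minimizer with $w\ge2$ has density $1/w+\Omega(1/k)$. A single deterministic filter matches this order.

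**Theorem 5.** There is an absolute constant $C$ such that, for every alphabet of size at least two, every $w\ge2$ and every $k\ge2w$, some filter has density at most $1/w+Cw^2/k$.

*Proof.* Let $\chi:\Sigma\to\{-1,0,1\}$ take the values $\pm1$ equally often and the value $0$ at most once. Put $N=\lfloor k/w\rfloor+1$, and take

$$
H_i=\sum_{a=1}^{N-1}\sin(\pi a/N)\,\chi(X_{i+(a-1)w}).
$$

For $0\le j<w$, define

$$
P_j=\sum_{a=1}^Ne^{\mathrm i\pi a/N}\chi(X_{j+(a-1)w}).
$$

Then $H_j=\operatorname{Im}P_j$ and $H_w=\operatorname{Im}(e^{-\mathrm i\pi/N}P_0)$. The $P_j$ are independent. Since $\chi(X_t)$ is symmetric, their laws are invariant under rotation by $\pi/N$.

The selected position never moves backward, and it advances by one per step on average. So jumps of length $w$ have probability at most $1/w$. Any other jump between the windows $[0,w-1]$ and $[1,w]$ requires some $H_j$, with $0<j<w$, to lie weakly between $H_0$ and $H_w$. In that case,

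$$
|\operatorname{Im}(P_0-P_j)|\le\pi|P_0|/N. \tag{24}
$$

At most $C(1+|P_0|/|P_0-P_j|)$ of the $2N$ simultaneous rotations of $(P_0,P_j)$ satisfy (24). Its probability is therefore at most

$$
\Pr(|P_0-P_j|\le1)+\frac CN\,\mathbb E\Big[1+\frac{|P_0|}{\max(1,|P_0-P_j|)}\Big]. \tag{25}
$$

On the unit disk, the characteristic function of $P_j$ has modulus at most $e^{-cN|t|^2}$. Esseen's inequality [21] bounds the probability of any unit disk by a constant times the integral of this modulus over the unit disk, which is $O(1/N)$. By covering,

$$
\Pr(|P_j-z|\le s)\le Cs^2/N\qquad\text{for all }z\in\mathbb C,\ s\ge1.
$$

Hence $\mathbb E[1/\max(1,|P_j-z|)]\le C/\sqrt N$. Since $\mathbb E|P_0|\le\sqrt N$, the bound (25) is $O(1/N)$. Summing over $j$ gives $d\le1/w+Cw/N$. ∎

## 5 Discussion

These results show how far the equivalence between minimizers and convolutional filters extends beyond initialization. Independent Gaussian weights give density factor $2$, however long the filter is. Tying the same weights into a tapered tandem repeat lowers the factor to $1$ for long enough filters. In the range $w\ll k\ll w\sqrt{\ln w}$, however, no training procedure that returns a spread filter can get below $\ln4$, although general minimizers reach $1$.

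The gap has an architectural interpretation. The mod-minimizer ranks a $k$-mer by the best hash among short words at offsets $0,w,2w,\dots$, which is an additional, dilated pooling operation. Our third filter replaces that pooling by a tapered sum. Theorem 4 shows that doing without this nonlinearity costs a factor of order $\sqrt{\ln w}$ in filter length.

Several questions remain. Our lower bound does not cover filters with a few dominant weights, such as lexicographic orders, and we do not know whether these can beat $\ln4$ in the middle range. The spread condition enters that bound only through Lemma 4, so for Gaussian white-noise inputs Theorem 3 holds for every filter. We have not determined the optimum in the transition ranges $k\asymp w$ and $k\asymp w\sqrt{\ln w}$, nor whether gradient descent finds optimal weights. Finally, $\sqrt{\ln w}$ grows slowly, so the three regimes will not be well separated at the window lengths used in practice. Testing tandem-repeat initialization at those lengths, on real genomes, is a natural next step.

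## References

1. Yu, Y.W.: On minimizers and convolutional filters: theoretical connections and applications to genome analysis. arXiv:2111.08452 (2021)
2. Schleimer, S., Wilkerson, D.S., Aiken, A.: Winnowing: local algorithms for document fingerprinting. SIGMOD (2003)
3. Roberts, M., Hayes, W., Hunt, B.R., Mount, S.M., Yorke, J.A.: Reducing storage requirements for biological sequence comparison. Bioinformatics 20 (2004)
4. Marçais, G., DeBlasio, D., Kingsford, C.: Asymptotically optimal minimizers schemes. Bioinformatics 34 (2018)
5. Groot Koerkamp, R., Pibiri, G.E.: The mod-minimizer: a simple and efficient sampling algorithm for long k-mers. WABI (2024)
6. Kille, B., Groot Koerkamp, R., McAdams, D., Liu, A., Treangen, T.J.: A near-tight lower bound on the density of forward sampling schemes. Bioinformatics 41 (2025)
7. Hoang, M., Zheng, H., Kingsford, C.: DeepMinimizer: a differentiable framework for optimizing sequence-specific minimizer schemes. RECOMB (2022)
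8. Mykkeltveit, J.: A proof of Golomb's conjecture for the de Bruijn graph. J. Combin. Theory Ser. B 13 (1972)
9. Pellow, D., Pu, L., Ekim, B., Kotlar, L., Berger, B., Shamir, R., Orenstein, Y.: Efficient minimizer orders for large values of k using minimum decycling sets. Genome Research 33 (2023)
10. Groot Koerkamp, R.: The anti-lexicographic SUS-anchor: an empirically optimal selection scheme. WABI (2026), arXiv:2606.01190
11. Sadov, S.: Lower bound for cyclic sums of Diananda type. Arch. Math. 106 (2016)
12. Paturi, R., Pudlák, P., Zane, F.: Satisfiability coding lemma. FOCS (1997)
13. Traxler, P.: Variable influences in conjunctive normal forms. SAT (2009)
14. Biskup, M., Louidor, O.: Extreme local extrema of two-dimensional discrete Gaussian free field. Comm. Math. Phys. 345 (2016)
15. Slepian, D.: The one-sided barrier problem for Gaussian noise. Bell System Tech. J. 41 (1962)
16. Ehrhard, A.: Symétrisation dans l'espace de Gauss. Math. Scand. 53 (1983)
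17. Caffarelli, L.A.: Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys. 214 (2000)
18. Hargé, G.: A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. Probab. Theory Related Fields 130 (2004)
19. Chernozhukov, V., Chetverikov, D., Kato, K.: Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Related Fields 162 (2015)
20. Chatterjee, S.: A simple invariance theorem. arXiv:math/0508213 (2005)
21. Esseen, C.G.: On the concentration function of a sum of independent random variables. Z. Wahrsch. Verw. Gebiete 9 (1968)
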